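# How Many Does It Take? Sufficiency Across Set Sizes in Amortized Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Set encoders for neural posterior estimation are cheap to train on small sets and are then reused on large ones. When the observations share a nuisance, an encoder can be sufficient at one set size and lose information at another. We determine exactly which patterns occur. For positive bounded likelihoods, a mean-pool encoder is sufficient either at every size or on a set of sizes with summable reciprocals, and every such set arises. A training schedule therefore guarantees sufficiency at all sizes if and only if $\sum 1/n$ diverges over it. For finite schedules, we compute the exact worst-case loss of linear encoders in Gaussian models with a shared offset. After optimal training on singletons and pairs, the posterior at size $N$ can be too wide by a factor of about $\sqrt N/4.83$. Training at sizes $1,\dots,m$ to within $\varepsilon$ nats protects inference up to a size of order $m\min\{m,\log(1/\varepsilon)\}^2$, and no further.

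## 1 Introduction

Amortized inference from a set of measurements commonly averages learned features over the set and passes the average to a posterior model. The cost of training the features grows with the set size, so it is attractive to learn them on small sets and freeze them. Wehenkel et al. (2026) develop this idea into PAIRS, which trains the encoder at sizes one and two and refits only the inference head at the deployment size.

Their guarantee rests on a hypothesis, called (M), that one mean-pool statistic is *minimal* sufficient at every size. Under (M) and regularity conditions, they conclude that all training sizes from two upward are interchangeable. However, (M) says that whatever matters in a large set already matters in a pair, and a shared nuisance can easily break this. A calibration error that is negligible next to the noise in two measurements may dominate the analysis of ten thousand.

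We drop (M) and ask: *at which set sizes can one fixed encoder be sufficient?* The answer comes from treating the set size as a complex variable. Our contributions are (i) a complete description of the possible sets of sizes, and hence of the training schedules that guarantee sufficiency everywhere; (ii) the exact worst-case cost of any finite schedule in linear Gaussian models, which yields a cube-root law for the training size; and (iii) matching bounds on how far inference extrapolates in these models when training is inexact.

## 2 Background and Results

We consider a target $\theta$, a nuisance $\psi$ and observations $X_N=(x_1,\dots,x_N)$ with joint law

$$p(\theta,X_N)=p(\theta)\int p(\psi)\prod_{i=1}^N p(x_i\mid\theta,\psi)\,d\psi. \tag{1}$$

All spaces are standard Borel and the priors are arbitrary probability measures. The likelihood is a jointly measurable density with respect to a $\sigma$-finite measure $\rho$.

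### 2.1 Deep Sets and Sufficiency Spectra

An *encoder* is a measurable map $t:\mathcal X\to\mathbb R^l$, and its aggregate is $T_N(X_N)=\frac1N\sum_i t(x_i)$. Once an ideal head has been fitted at size $N$, the remaining excess log loss is

$$L_t(N)=\mathbb E\,\mathrm{KL}\big(p(\theta\mid X_N)\,\|\,p(\theta\mid T_N)\big).$$

It vanishes exactly when $T_N$ is sufficient for $\theta$. We call

$$\mathrm{Sp}(t)=\{N\ge1: L_t(N)=0\}$$

the *sufficiency spectrum* of $t$. A *schedule* is a set $\Sigma$ of training sizes. If training recovers the true posterior at each of them, then $\Sigma\subseteq\mathrm{Sp}(t)$.

Our only assumption on the model is the following.

**(P)** The likelihood is strictly positive. For each $\theta$, there are a set $E$ with $\rho(E)>0$ and a constant $M$ such that $p(x\mid\theta,\psi)\le M$ for all $x\in E$ and all $\psi$.

Without a nuisance, fixing one observation in the Fisher–Neyman factorization shows that sufficiency at size $N$ implies sufficiency at size $N-1$. The spectrum is then an initial segment of $\mathbb N$. With a nuisance, even this monotonicity fails, and exactly one constraint survives.

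**Theorem 1 (Characterization of sufficiency spectra).**

*(a) Under (P), every encoder satisfies either $\mathrm{Sp}(t)=\mathbb N$ or $\sum_{n\in\mathrm{Sp}(t)}1/n<\infty$.*

*(b) Every $\Sigma\subset\mathbb N$ with $\sum_{n\in\Sigma}1/n<\infty$ is the spectrum of a scalar encoder in a model satisfying (P), with binary $\theta$ and countable $\mathcal X$.*

*Thus sufficiency on $\Sigma$ implies sufficiency at all sizes, for all such models and encoders, if and only if $\sum_{n\in\Sigma}1/n=\infty$.*

For example, the primes are a sufficient schedule, while the squares and the powers of two are not. An encoder can be sufficient at sizes $1$, $2$ and $1000$ and nowhere else. On the other hand, if it fails at one size, then it fails at infinitely many.

The proof is in Appendix A. For (a), we take two sets with equal aggregates and pad both with the same $k$ observations. After integrating over the padding, the discrepancy between their posteriors becomes a moment sequence in $k$, to which the Müntz–Szász argument applies. Part (b) is harder, because sufficiency at a single size imposes infinitely many nonlinear equations on the prior. We reduce these to finding two signed priors whose marginal likelihoods have disjoint supports precisely at the sizes in $\Sigma$, and we build them by stick-breaking.

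### 2.2 The Cost of a Finite Schedule

Theorem 1 shows that every finite schedule can fail, but does not say by how much. To measure the failure, consider a systematic offset shared by all observations:

$$x_i=\theta a+\psi+\epsilon_i\in\mathbb R^d,\qquad \theta\sim\mathcal N(0,1),\quad\psi\sim\mathcal N(0,C),\quad\epsilon_i\sim\mathcal N(0,I). \tag{2}$$

Here $a\in\mathbb R^d$, $C\succeq0$, and the random variables on the right are independent. A *linear Gaussian instance* is such a model together with an encoder $t(x)=W^\top x$. Both posteriors are Gaussian, and $e^{L_t(N)}$ is the factor by which encoding inflates the posterior standard deviation.

**Theorem 2 (Exact worst-case inflation).** *Let $\Sigma$ be finite and nonempty, let $N\notin\Sigma$, and set*

$$\Lambda_\Sigma(N)=\sum_{n\in\Sigma}\log\left|\frac{\sqrt N+\sqrt n}{\sqrt N-\sqrt n}\right|.$$

*Over all linear Gaussian instances with $\Sigma\subseteq\mathrm{Sp}(t)$,*

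$$\sup e^{L_t(N)}=\coth\Lambda_\Sigma(N). \tag{3}$$

*One sequence of instances, with $d=|\Sigma|+1$, $l=|\Sigma|$ and $\mathrm{Sp}(t)=\Sigma$, approaches the supremum for every $N$.*

**Corollary 3 (Pairs and the cube-root law).** *For $\Sigma=\{1,2\}$, the worst-case inflation is asymptotic to $\sqrt N/(2+2\sqrt2)$. For $\Sigma=\{1,\dots,m\}$ with $N\to\infty$ and $m^3/N\to c\in(0,\infty)$, it converges to $\coth(\frac43\sqrt c)$.*

In this class, exact training up to a size of order $N^{1/3}$ is therefore necessary and sufficient for bounded loss at size $N$. The proofs are in Appendix B.

### 2.3 From Theory to Practice

We now discuss the scope of three assumptions made above.

**(i) The likelihood is positive and bounded.** Assumption (P) requires no smoothness and no exponential-family structure. It holds for every positive likelihood on a countable space, for model (2), and for the bump hunt of Wehenkel et al. Theorem 1(a) also holds for max-pooling and any other associative aggregation rule, with the same proof.

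**(ii) The encoder in Theorem 2 is linear.** This is natural for (2), where the optimal summary at each size is linear. The extremal encoders attain the Bayes loss on $\Sigma$, so they remain global optima in any richer class that contains them. The upper bound is claimed only for linear encoders.

**(iii) Training is exact.** The cube-root law depends on fine differences between neighboring training sizes. The next result, proved in Appendix C, shows how much of it survives a training error.

**Theorem 4 (Extrapolation horizon).** *Let $m\ge1$, $0\le\varepsilon\le1/22$ and $k=\min\{m,\lfloor\log_{22}(1/\varepsilon)\rfloor\}$, with $k=m$ if $\varepsilon=0$. Consider the linear Gaussian instances with $L_t(n)\le\varepsilon$ for $n=1,\dots,m$.*

*(a) Every such instance has $L_t(N)\le1$ for all $N\le\frac89mk^2$.*

*(b) For every $N\ge1600\,mk^2$, some such instance has $L_t(N)>1$.*

At a fixed training accuracy, the horizon is only linear in $m$. Reaching order $m^3$ requires an error exponentially small in $m$.

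## 3 Related Work

The closest work is Wehenkel et al. (2026). Our counterexamples violate (M) and so do not contradict their theorem. For i.i.d. models, Jiang et al. (2026) show that a regression head trained at size $m$ transfers to sizes $o(m^2)$, and that growing the encoder width recovers asymptotic efficiency. Sun et al. (2026) extrapolate the posterior head by imposing statistical scaling. We allow an ideal head at every size, and study the loss that remains because a marginalized nuisance changes which features matter. Width bounds for Deep Sets (Zaheer et al., 2017; Wagstaff et al., 2019) concern which set functions can be represented.

In the theory of exchangeability, Fortini et al. (2000) derive parametric structure from predictive sufficiency assumed at every size. Vandermeulen and Scott (2019) and Newman (2026) ask how many grouped observations identify a mixing law. Newman uses a Müntz–Szász condition, but on the support of an exponential-family statistic. Identifiability is monotone in the group size, whereas sufficiency is not, and we know of no earlier description of the sizes at which it can hold. Our proof borrows an auxiliary function from the proof of the Müntz–Szász theorem in Rudin (1987, Theorem 15.26), the independent stick-breaking of Doksum (1974), and the standard encoding of multisets by primes.

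For one training size, the upper bound in (3) is a case of the Kantorovich inequality. For several, it corresponds to the estimate of Beckermann et al. (2022, Theorem 2.1 and equation (2.7)) for rational interpolants of Markov functions. They show that their bound on the relative error is sharp within a factor of two. In our setting the relative error tends to one, so that factor leaves open whether the inflation is bounded at all. Theorem 2 adds instances that attain the constant in the limit, built from the same classical weighted Chebyshev polynomials. We prove the upper bound through the Schwarz lemma because this also handles inexact training. Logarithmically spaced training parameters, used below, are familiar from reduced-basis methods (Maday et al., 2002).

## 4 Examples

### 4.1 Illustrative example: three detector channels

Take $a=(1,1,1)$ and $C=\mathrm{diag}(0,1,2)$ in (2). Three channels measure $\theta$, and only the first is calibrated. The optimal channel weights at size $N$ are proportional to $\big(1,\frac1{1+N},\frac1{1+2N}\big)$. Hence

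$$t(x)=\big(6x^{(1)}+3x^{(2)}+2x^{(3)},\ 15x^{(1)}+5x^{(2)}+3x^{(3)}\big)$$

is exactly sufficient at sizes one and two. Its posterior precision increases with $N$ to

$$1+\begin{pmatrix}11&23\end{pmatrix}\begin{pmatrix}17&27\\27&43\end{pmatrix}^{-1}\begin{pmatrix}11\\23\end{pmatrix}=268,$$

whereas the true posterior precision exceeds $N$. At $N=10^5$, the best possible head returns a posterior more than $19$ times too wide.

Now append an independent pure-noise coordinate to both $x$ and $t$. The encoder becomes a linear surjection onto $\mathbb R^3$, and the first three coordinates of $x$ form a mean-pool sufficient statistic of the same width at every size. The loss is unchanged. The word "minimal" therefore cannot be removed from (M).

### 4.2 Choosing a schedule

The table evaluates the worst-case inflation (3).

| Schedule | $N=10^2$ | $N=10^3$ | $N=10^5$ |
|---|---|---|---|
| $\{1\}$ | 5.05 | 15.8 | 158 |
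| $\{1,2\}$ | 2.22 | 6.60 | 65.5 |
| $\{1,\dots,10\}$ | 1.00 | 1.12 | 7.08 |
| $\{1,10,100\}$ | 1 | 1.38 | 11.2 |

Interpolating between training sizes is far safer than extrapolating beyond them. Each term of $\Lambda_\Sigma(N)$ equals $\log\coth(\frac14|\log(N/n)|)$, and $\log\coth$ is convex and decreasing. If $N$ lies between two training sizes of ratio at most $Q$, it follows that $\Lambda_\Sigma(N)\ge2\log\coth(\frac18\log Q)$. One training size per decade thus keeps the inflation below $1.013$ throughout the range covered.

## 5 Conclusion

Under a shared nuisance, training sizes are not interchangeable in general. A schedule guarantees sufficiency everywhere exactly when its reciprocals have a divergent sum. In linear Gaussian models, the worst-case cost of a finite schedule has a closed form. These are worst-case results, and they are compatible with the empirical success of pair training. They suggest including occasional large sets in pretraining when systematic effects are expected to dominate at deployment.

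Two questions remain open. The construction in Theorem 1(b) uses an infinite alphabet, and we do not know which spectra occur for positive likelihoods on a finite one. It would also be useful to extend Theorem 4 to nonlinear encoders and models.

## References

- B. Beckermann, J. Bisch, R. Luce (2022). On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.
- K. Doksum (1974). Tailfree and neutral random probabilities and their posterior distributions. *Annals of Probability* 2.
- S. Fortini, L. Ladelli, E. Regazzini (2000). Exchangeability, predictive distributions and parametric models. *Sankhyā A* 62.
- H. Jiang, Y. Wang, Y. Yang (2026). Neural estimation with Deep Sets: sample-size transfer and statistical efficiency. arXiv:2612.21119.
- O. Kallenberg (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
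- Y. Maday, A. T. Patera, G. Turinici (2002). A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations. *Journal of Scientific Computing* 17.
- M. Newman (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.
- W. Rudin (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.
- S. Sun, L. Fang, G. K. Nicholls (2026). Sample-size extrapolation in simulation-based inference via statistical scaling. arXiv:2610.16820.
- R. Vandermeulen, C. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
- E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, M. Osborne (2019). On the limitations of representing functions on sets. *ICML*.
- A. Wehenkel, M. Kagan, L. Heinrich, C. Pollard (2026). It just takes two: scaling amortized inference to large sets. arXiv:2605.07972.
- M. Zaheer et al. (2017). Deep Sets. *NeurIPS*.

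## A Proof of Theorem 1

**Overview.** Steps 1–3 prove (a), and Steps 4–6 prove (b). The appendices use two classical facts about a holomorphic function $F$ with $|F|\le1$ on $\mathbb H=\{\operatorname{Re}z>0\}$.

- **(F1)** If $F$ vanishes on a set of positive integers whose reciprocals have a divergent sum, then $F\equiv0$. This is the Blaschke condition (Rudin, 1987, Theorem 15.23), transferred to $\mathbb H$.
- **(F2)** If $F$ vanishes at $z_1,\dots,z_k>0$, counted with multiplicity, then $|F(z)|\le\prod_j\big|\frac{z-z_j}{z+z_j}\big|$. This is the iterated Schwarz lemma.

**Step 1: sufficiency as a density identity.** Write $\pi$ for the prior of $\theta$. The posterior has density $\ell(\theta,X)=p(X\mid\theta)/p(X)$ with respect to $\pi$. By positivity, the marginal law of $X_N$ is equivalent to $\rho^N$. Hence $N\in\mathrm{Sp}(t)$ if and only if

$$\ell(\theta,X)=G_N(\theta,T_N(X))\qquad(\pi\otimes\rho^N)\text{-a.e.} \tag{4}$$

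for some measurable $G_N$.

**Step 2: padding two sets with equal aggregates.** Assume $\sum_{N\in\mathrm{Sp}(t)}1/N=\infty$, and fix any $n\ge1$. Draw $X$ from the marginal law at size $n$, and let $Y$ be a conditionally independent copy of $X$ given $T_n(X)$. Call their joint law $\Gamma$. Both of its marginals are equivalent to $\rho^n$, and $T_n(X)=T_n(Y)$ almost surely.

Consequently $T_{n+k}(X,Z)=T_{n+k}(Y,Z)$ for all $Z\in\mathcal X^k$. This is the only property of the pooling rule that we use. For each $k\ge1$ with $n+k\in\mathrm{Sp}(t)$, equation (4) gives

$$p(X,Z\mid\theta)\,p(Y,Z)=p(Y,Z\mid\theta)\,p(X,Z)\qquad(\pi\otimes\Gamma\otimes\rho^k)\text{-a.e.} \tag{5}$$

By Fubini's theorem, for $(\pi\otimes\Gamma)$-almost every $(\theta,X,Y)$, identity (5) holds for all these $k$ and almost all $Z$. We may also require that $p(X\mid\theta)$, $p(Y\mid\theta)$, $p(X)$ and $p(Y)$ be finite. Fix such a triple.

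**Step 3: continuing to zero padding.** Take $E$ and $M$ from (P) for this $\theta$. Let $\psi$ and $\xi=(\theta',\psi')$ be independent draws from their priors, and put

$$c(\psi,\xi)=\frac1M\int_E p(x\mid\theta,\psi)\,p(x\mid\xi)\,\rho(dx)\in(0,1].$$

For $\operatorname{Re}z\ge0$, define

$$D(z)=\mathbb E_{\psi,\xi}\Big[c(\psi,\xi)^z\big\{p(X\mid\theta,\psi)\,p(Y\mid\xi)-p(Y\mid\theta,\psi)\,p(X\mid\xi)\big\}\Big].$$

The expression in braces is integrable and $|c^z|\le1$. So $D$ is bounded and holomorphic on $\mathbb H$. Since $c>0$, it is also continuous at $0$.

Integrating both sides of (5) over $Z\in E^k$ gives $D(k)=0$ whenever $n+k\in\mathrm{Sp}(t)$. The reciprocals of these $k$ have a divergent sum, so $D\equiv0$ by (F1).

The identity $D(0)=0$ says that $\ell(\theta,X)=\ell(\theta,Y)$. Averaging over $Y$ given $X$ yields $\ell(\theta,X)=\mathbb E[\ell(\theta,Y)\mid T_n(X)]$, which has the form (4). Thus $n\in\mathrm{Sp}(t)$, and (a) follows.

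**Step 4: building blocks.** From now on, fix $\Sigma$ with $\sum_{n\in\Sigma}1/n<\infty$. Call a real signed measure $\gamma$ on $(0,1)$ *$\delta$-small* if it has total mass one, total variation $\|\gamma\|\le1+\delta$, and $\int v\,d|\gamma|(v)\le\delta$.

**Lemma 5.** *For each $\delta\in(0,\frac12]$, there are an integer $K\ge1$ and $\delta$-small measures $\gamma,\gamma'$ such that:*

*(i) $\int Q\,d\gamma=Q(0)$ for every polynomial $Q$ of degree at most $K$, and $\int(1-v)^Nd\gamma>0$ for all $N\ge1$;*

*(ii) $\int(1-v)^Nd\gamma'=0$ if and only if $N\in\Sigma$ and $N>K$.*

*There is also a finite signed measure $\gamma^\circ$ of mass one with $\int(1-v)^Nd\gamma^\circ=0$ if and only if $N\in\Sigma$.*

*Proof.* Put $s=2/\delta$. For $K\ge0$, let

$$\Pi_K(z)=\prod_{n\in\Sigma,\ n>K}\frac{n-z}{n+2+z},\qquad F_K(z)=\Big(\frac s{s+z}\Big)^2\,\frac{\Pi_K(z)}{\Pi_K(0)}.$$

By summability, the product converges locally uniformly on $\operatorname{Re}z>-2$, vanishes only at the indicated $n$, and tends to $1$ as $K\to\infty$. Its modulus is at most one on $\operatorname{Re}z\ge-1$, so $F_K=O(|z|^{-2})$ there. Define

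$$\omega_K(y)=\frac1{2\pi}\int_{\mathbb R}F_K(-1+i\tau)\,y^{-i\tau}\,d\tau,\qquad 0<y<1.$$

This function is bounded, and it is real because $F_K(\bar z)=\overline{F_K(z)}$. Fubini's theorem and Cauchy's formula give, for $N\ge0$,

$$\int_0^1y^N\omega_K(y)\,dy=\frac1{2\pi}\int_{\mathbb R}\frac{F_K(-1+i\tau)}{N+1-i\tau}\,d\tau=F_K(N).$$

So $\omega_K(1-v)\,dv$ has mass one and satisfies (ii). The case $K=0$ provides $\gamma^\circ$.

As $K\to\infty$, dominated convergence shows that $\omega_K$ converges uniformly to a function with moments $(s/(s+N))^2$. By uniqueness of moments, the limit is the probability density $s^2y^{s-1}\log(1/y)$. Under this density, $1-y$ has mean less than $2/s=\delta$. Hence $\gamma'=\omega_K(1-v)\,dv$ is $\delta$-small for large $K$. Fix such a $K\ge1$.

For (i), fix $0<y_1<\dots<y_K<1$ and take $y_0\in(0,y_1)$. Let $\gamma$ put mass $w_j$ at $y_j$, where $w_j$ is the value at $0$ of the $j$-th Lagrange polynomial for $y_0,\dots,y_K$. Then $\int Q\,d\gamma=Q(0)$ whenever $\deg Q\le K$. As $y_0\to0$, we have $w_0\to1$ and $w_j\to0$ for $j\ge1$. For small $y_0$, the measure is therefore $\delta$-small and $w_0>\sum_{j\ge1}|w_j|$. Since $1-y_0>1-y_j$ for $j\ge1$, this gives $\int(1-v)^Nd\gamma>0$. ∎

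**Step 5: two signed priors.** Let $\mathcal V$ be the set of sequences $v\in(0,1)^{\mathbb N}$ with $\sum_jv_j<\infty$. With $v_0=1$, set

$$f_v(j)=v_j\prod_{i>j}(1-v_i),\qquad j=0,1,2,\dots$$

This is a strictly positive probability mass function, because $\sum_{j\le J}f_v(j)=\prod_{i>J}(1-v_i)\to1$.

Take $(K_i,\gamma_i,\gamma_i')$ from Lemma 5 with $\delta=2^{-i}$. Define signed laws for $(v_1,v_2,\dots)$ by

$$\alpha=\gamma_1\otimes\gamma_1'\otimes\gamma_2\otimes\gamma_2'\otimes\cdots,\qquad \beta=\gamma^\circ\otimes\gamma_1\otimes\gamma_1'\otimes\gamma_2\otimes\cdots.$$

These products are finite signed measures carried by $\mathcal V$. To see this, let $\nu_j$ be the factors of either one, and put $\bar\nu_j=|\nu_j|/\|\nu_j\|$. Under the probability measure $\bigotimes_j\bar\nu_j$, the partial products of the densities $d\nu_j/d\bar\nu_j$ form a martingale bounded by $\prod_j\|\nu_j\|<\infty$. Its limit is the density of a signed measure with the required finite-dimensional marginals. Moreover, $\sum_j\int v\,d\bar\nu_j<\infty$, so $\mathcal V$ has probability one.

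For a measure $\nu$ on $\mathcal V$ and a tuple of letters $\mathbf u=(u_1,\dots,u_N)$, write $\hat\nu(\mathbf u)=\int\prod_if_v(u_i)\,d\nu(v)$. Let $d_j$ count the letters equal to $j$, and let $r_j$ count those smaller than $j$. For $\nu\in\{\alpha,\beta\}$, dominated convergence gives

$$\hat\nu(\mathbf u)=\prod_{j\ge1}\int v^{d_j}(1-v)^{r_j}\,d\nu_j(v). \tag{6}$$

We claim that

$$\hat\alpha(\mathbf u)\,\hat\beta(\mathbf u)=0\ \text{ for all }\mathbf u\text{ of length }N\quad\Longleftrightarrow\quad N\in\Sigma. \tag{7}$$

Let $N\in\Sigma$, and let $J$ be the largest letter in $\mathbf u$. If $J=0$, the first factor of $\hat\beta$ is $\int(1-v)^Nd\gamma^\circ=0$. If $J\ge1$, use $\alpha$ when $J$ is odd and $\beta$ when $J$ is even. In both cases, $(\nu_J,\nu_{J+1})=(\gamma_i,\gamma_i')$ for some $i$.

- If $N\le K_i$, factor $J$ of (6) vanishes by Lemma 5(i), since $d_J\ge1$ and $d_J+r_J=N$.
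- If $N>K_i$, factor $J+1$ vanishes by Lemma 5(ii), since $d_{J+1}=0$ and $r_{J+1}=N$.

Conversely, let $N\notin\Sigma$ and $\mathbf u=(0,\dots,0)$. Every factor $\int(1-v)^Nd\nu_j$ is nonzero by Lemma 5. It differs from $1$ by at most $N\int v\,d|\nu_j|$, which is summable in $j$. Both infinite products are therefore nonzero, proving (7).

**Step 6: the model and the encoder.** Put $\mu=2(|\alpha|+|\beta|)$. Give $(\theta,\lambda,v)\in\{0,1\}^2\times\mathcal V$ the joint law proportional to the positive measure $\mu+\theta\alpha+\lambda\beta$. Given these variables, each observation is a pair $x=(u,b)$, with $u\sim f_v$ and an independent bit $b\sim\mathrm{Bernoulli}((1+\lambda)/3)$.

The pair $(\lambda,v)$ can be generated as a measurable function of $\theta$ and an independent uniform variable $\psi$ (Kallenberg, 2002, Lemma 3.22). So the model has the form (1). Its likelihood takes values in $(0,1]$, and (P) holds.

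Let $t(u,b)$ be the logarithm of the $(u+1)$-th prime. By unique factorization, $T_N$ records exactly the multiset of letters. Put

$$H_{\theta\lambda}=\hat\mu(\mathbf u)+\theta\hat\alpha(\mathbf u)+\lambda\hat\beta(\mathbf u)>0,$$

which depends only on that multiset. Given all the data, the posterior odds of $\theta=1$ are

$$\frac{H_{10}+H_{11}\,r}{H_{00}+H_{01}\,r},\qquad r=2^{\,2\sum_ib_i-N}.$$

Every sample has positive probability, and $r$ takes at least two values for each $\mathbf u$. Thus $T_N$ is sufficient if and only if the odds never depend on $r$. This means that, for all $\mathbf u$ of length $N$,

$$0=H_{00}H_{11}-H_{01}H_{10}=-\hat\alpha(\mathbf u)\hat\beta(\mathbf u).$$

By (7), $\mathrm{Sp}(t)=\Sigma$. ∎

## B Proofs of Theorem 2 and Corollary 3

We may assume that $W$ has orthonormal columns. For real $w>0$, put $S_w=C+I/w$ and

$$J(w)=a^\top S_w^{-1}a,\qquad J_W(w)=a^\top W\,(W^\top CW+I/w)^{-1}\,W^\top a.$$

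The sample mean is sufficient in (2), with law $\mathcal N(\theta a,S_N)$ given $\theta$. The two posterior precisions are therefore $1+J(N)$ and $1+J_W(N)$, and $L_t(N)=L(N)$ for

$$L(w)=\tfrac12\log(1+J(w))-\tfrac12\log(1+J_W(w)).$$

The value $J(w)$ is the maximum of $2a^\top g-g^\top S_wg$ over $g\in\mathbb R^d$, and $J_W(w)$ is its maximum over the range of $W$. Hence $L\ge0$ on $(0,\infty)$. If that range is a hyperplane $h^\perp$, a Lagrange multiplier gives

$$J(w)-J_W(w)=\frac{(h^\top S_w^{-1}a)^2}{h^\top S_w^{-1}h}. \tag{8}$$

We prove (3) for any finite set $\Sigma$ of positive *real* numbers on which $L$ is required to vanish. Appendix C uses this generality.

**Step 1: the loss is holomorphic in the set size.** After diagonalization, $J$ and $J_W$ are nonnegative combinations of functions $w/(1+\tau w)$ with $\tau\ge0$. If $\operatorname{Im}w>0$, each such function has argument in $(0,\arg w]$. So $1+J$ and $1+J_W$ are nonzero, with arguments in $[0,\arg w]$. The lower half-plane is symmetric.

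It follows that $L$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $|\operatorname{Im}L|<\pi/2$. Therefore

$$\Phi(z)=\tanh\big(L(z^2)/2\big)$$

is holomorphic on $\mathbb H$, satisfies $|\Phi|<1$, and is nonnegative on $(0,\infty)$.

**Step 2: the upper bound.** Since $\Phi\ge0$ on the positive axis, each $\sqrt n$ with $n\in\Sigma$ is a zero of order at least two. By (F2),

$$\tanh(L(N)/2)\le e^{-2\Lambda_\Sigma(N)}. \tag{9}$$

This is equivalent to $e^{L(N)}\le\coth\Lambda_\Sigma(N)$.

**Step 3: an extremal rational function.** Let $k=|\Sigma|$, $q(z)=\prod_{n\in\Sigma}(\sqrt n+z)$ and $R(w)=\prod_{n\in\Sigma}(n-w)$. Write $q(z)^2=U(z^2)+zV(z^2)$. Both $U$ and $V$ have positive coefficients, $U$ is monic of degree $k$, and $V$ has degree $k-1$. From $q(z)q(-z)=R(z^2)$ and $|q(-\sqrt w)/q(\sqrt w)|=e^{-\Lambda_\Sigma(w)}$, we obtain

$$U^2-wV^2=R^2,\qquad \frac{\sqrt w\,V(w)}{U(w)}=\tanh\Lambda_\Sigma(w). \tag{10}$$

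For $y>0$, the argument of $q(iy)^2$ is $\phi(y)=2\sum_{n\in\Sigma}\arctan(y/\sqrt n)$, which increases from $0$ to $k\pi$. So the zeros of $V$ are $-\zeta_j=-y_j^2$, where $\phi(y_j)=j\pi$ and $1\le j\le k-1$. Expand

$$\frac{U(w)}{wV(w)}=\frac{c_0}w+\sum_{j=1}^{k-1}\frac{c_j}{w+\zeta_j}+c_k.$$

The coefficients $c_0$ and $c_k$ are positive. At $w=-y^2$, the left side equals $-\cot\phi(y)/y$. Taking residues gives $c_j=2/\phi'(y_j)>0$ for the remaining $j$.

For small $\zeta_0>0$, also expand

$$\frac{R(w)}{(w+\zeta_0)V(w)}=\sum_{j=0}^{k-1}\frac{e_j}{w+\zeta_j}+e_k.$$

By (10), $R=\pm U$ at each zero of $wV$. Their leading coefficients also agree up to sign. Hence $e_j^2\to c_j^2$ for every $j$ as $\zeta_0\to0$.

**Step 4: the extremal instances.** Set $\kappa_j=\zeta_j$ for $j<k$, and $\kappa_k=1$. For $\sigma>0$, define

$$C=\mathrm{diag}(1/\zeta_0,\dots,1/\zeta_{k-1},0),\qquad a_j=\sigma\sqrt{c_j/\kappa_j},\qquad h_j=\frac{e_j}{\sqrt{c_j\kappa_j}},$$

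and let $W$ span $h^\perp$. The diagonal entries of $S_w^{-1}$ are $\zeta_jw/(w+\zeta_j)$ for $j<k$, and $w$ for $j=k$. Therefore

$$h^\top S_w^{-1}a=\frac{\sigma\,wR(w)}{(w+\zeta_0)V(w)}.$$

By (8), the positive zeros of $L$ are exactly the points of $\Sigma$.

As $\zeta_0\to0$, both $J(w)/\sigma^2$ and $h^\top S_w^{-1}h$ tend to $U(w)/V(w)$. Equations (8) and (10) then give

$$\frac{J_W(w)}{J(w)}\longrightarrow1-\frac{R(w)^2}{U(w)^2}=\tanh^2\Lambda_\Sigma(w).$$

This ratio does not depend on $\sigma$. Letting $\sigma\to\infty$ at the same time yields $e^{L(w)}\to\coth\Lambda_\Sigma(w)$ for every positive $w\notin\Sigma$. ∎

*Proof of Corollary 3.* For $\Sigma=\{1,\dots,m\}$ and $m/N\to0$,

$$\Lambda_\Sigma(N)=2\sum_{n\le m}\operatorname{artanh}\sqrt{n/N}=\frac{2+O(m/N)}{\sqrt N}\sum_{n\le m}\sqrt n.$$

For $m=2$, use $\coth\Lambda\sim1/\Lambda$. For $m\to\infty$, use $\sum_{n\le m}\sqrt n\sim\frac23m^{3/2}$. ∎

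## C Proof of Theorem 4

**Part (a).** For $N\le m$ there is nothing to prove, so let $m<N\le\frac89mk^2$. Put $\Delta=\lfloor m/k\rfloor\ge m/(2k)$ and $z_j=\sqrt{j\Delta}$ for $1\le j\le k$. The function $\Phi$ of Appendix B satisfies $0\le\Phi(z_j)\le\varepsilon/2$. Interpolate these values by

$$\Psi(z)=\sum_{j=1}^k\Phi(z_j)\frac{B_j(z)}{B_j(z_j)},\qquad B_j(z)=\prod_{i\ne j}\frac{z-z_i}{z+z_i}.$$

We have $|B_j|\le1$ on $\mathbb H$, and

$$|B_j(z_j)|=\prod_{i\ne j}\frac{|i-j|}{(\sqrt i+\sqrt j)^2}\ge\frac{(j-1)!\,(k-j)!}{(4k)^{k-1}}.$$

Summing over $j$, and using $k^k/k!\le e^k$ and $8e<22$, gives

$$|\Psi|\le\frac\varepsilon2\cdot\frac{(8k)^{k-1}}{(k-1)!}\le\frac{\varepsilon\,(8e)^k}{16}\le\frac1{16}\quad\text{on }\mathbb H.$$

The difference $\Phi-\Psi$ is thus bounded by $17/16$ and vanishes at each $z_j$. By (F2), $\Phi(\sqrt N)\le\frac1{16}+\frac{17}{16}e^{-\Lambda}$, where

$$\Lambda=2\sum_{j=1}^k\operatorname{artanh}\sqrt{j\Delta/N}\ \ge\ \frac43k^{3/2}\sqrt{\frac\Delta N}\ \ge\ \sqrt{\frac{8mk^2}{9N}}\ \ge\ 1.$$

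Hence $\tanh(L(N)/2)<0.454<\tanh(1/2)$, and $L(N)<1$.

**Part (b).** We choose a finite set $\Sigma\subset(0,m]$ such that $L=0$ on $\Sigma$ forces $L\le\varepsilon$ at $1,\dots,m$. If $k=m$, take $\Sigma=\{1,\dots,m\}$.

If $k<m$, then $\varepsilon>22^{-(k+1)}$. Place $k+1$ distinct points in each interval $(m2^{-i-1},m2^{-i}]$ with $0\le i\le\log_2m$. These intervals cover $[1,m]$, so every integer $n\le m$ lies within a factor of two of $k+1$ points of $\Sigma$. By (9),

$$\tanh(L(n)/2)\le\Big(\frac{\sqrt2-1}{\sqrt2+1}\Big)^{2(k+1)}\le33^{-(k+1)}.$$

Since $2\operatorname{artanh}y\le2.01y$ for $0\le y\le1/40$, and $k\ge1$, we get $L(n)\le2.01\cdot33^{-(k+1)}<22^{-(k+1)}<\varepsilon$.

In both cases,

$$\sum_{n\in\Sigma}\sqrt n\le\frac{(k+1)\sqrt m}{1-2^{-1/2}}\le7k\sqrt m.$$

For $N\ge1600\,mk^2$, every $n\in\Sigma$ has $\sqrt{n/N}\le1/40$. Therefore $\Lambda_\Sigma(N)\le2.01\cdot7/40<1/e$, and $\coth\Lambda_\Sigma(N)>1/\Lambda_\Sigma(N)>e$. Appendix B now supplies an instance with $L=0$ on $\Sigma$ and $L(N)>1$. ∎
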